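# A descent method for minimizing a sum of convex functions with smooth weights of arbitrary sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's bundle method for $h=\sum_i p_if_i$, with convex $f_i$ and smooth nonnegative $p_i$, has only stationary accumulation points on a closed convex set. We remove the sign condition, so that $h$ may be any difference of finite convex functions, and we count oracle calls. Our method is deterministic and uses no problem constants.

If the supplied subgradients combine into a Clarke subgradient of $h$, as they do for nonnegative weights, every accumulation point is Clarke stationary. If also the level set is bounded and the $\nabla p_i$ are locally Lipschitz, a Goldstein $(\delta,\epsilon)$-stationary point is found in $O(\delta^{-1}\epsilon^{-3})$ calls, in any dimension. The negative terms and the curvature of the weights enter this bound only through a logarithm. With arbitrary subgradients, available near the feasible set, a variant gives the same conclusions at a cost larger by the dimension times logarithmic factors.

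We prove a matching lower bound for deterministic methods in an explicit range of $\delta$ and $\epsilon$. We also show that deterministic methods which see only $h$ and $\partial h$ can need exponentially more calls than ours.

**Key words.** Nondifferentiable optimization, difference of convex functions, Clarke stationarity, oracle complexity.

## 1 Introduction

We study the problem

$$\text{minimize}\quad h(x):=\sum_{i=1}^m p_i(x)f_i(x)\quad\text{over}\quad x\in S. \tag{1.1}$$

Here $S\subset\mathbb R^n$ is nonempty, closed and convex, the $f_i:\mathbb R^n\to\mathbb R$ are convex, and the $p_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. An *oracle call* at $y$ returns $p_i(y)$, $\nabla p_i(y)$, $f_i(y)$ and one subgradient $g_{f_i}(y)\in\partial f_i(y)$ for every $i$.

For $p_i\ge0$, Kiwiel [Kiw94, Theorem 3.6 and §4] gave a bundle method whose accumulation points $\bar x$ are *stationary*: $0\in\partial h(\bar x)+N_S(\bar x)$, where $\partial h$ is the Clarke subdifferential and $N_S$ the normal cone. He gave no rate, and suggested that using the structure of $h$ should be an advantage over general-purpose methods.

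Negative weights cause two difficulties. First, Kiwiel's model of $h$ is no longer convex. Second, the sum and product rules [Cla83, §2.3] give only the inclusion

$$\partial h(y)\subset Dh(y):=\sum_i[p_i(y)\partial f_i(y)+f_i(y)\nabla p_i(y)]. \tag{1.2}$$

For example, $h(x)=(|x|+x)-|x|=x$ has $0\in Dh(0)$. Put

$$g(y)=\sum_i[p_i(y)g_{f_i}(y)+f_i(y)\nabla p_i(y)],\qquad q(y)=\sum_ip_i^-(y)g_{f_i}(y), \tag{1.3}$$

where $t^\pm=\max\{\pm t,0\}$. We call the oracle *consistent* if $g(y)\in\partial h(y)$ on $S$. Every oracle is consistent when all $p_i\ge0$. For any signs, so is the oracle that returns the lexicographically largest subgradient of each $f_i$ [Nes05].

Following Goldstein [Gol77], let $\partial^\delta h(x)$ be the convex hull of the sets $\partial h(y)$ with $|y-x|\le\delta$. We say that $x\in S$ is *$(\delta,\epsilon)$-stationary* if some $\tilde g\in\partial^\delta h(x)$ satisfies

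$$\langle\tilde g,x-y\rangle\le\delta\epsilon\quad\text{for all } y\in S \text{ with } |y-x|\le\delta .$$

For $S=\mathbb R^n$ this is the usual condition $|\tilde g|\le\epsilon$.

Let $\Delta$ be the initial objective gap, and let $G\ge\epsilon$ and $\Lambda$ bound $|g|$ and $|q|$ near the initial level set. Thus $\Lambda=0$ in Kiwiel's setting. Our results are as follows.

1. For weights of any sign and a consistent oracle, every accumulation point of our method is stationary (Theorem 3.3). If the modulus $\omega$ of the weights, defined in (2.1), satisfies $\omega(t)\le\rho t$, then a $(\delta,\epsilon)$-stationary point is found in
$$O\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{G^2}{\epsilon^2}\,\log\Big(2+\frac\Lambda G+\frac{\rho\delta\epsilon}{G^2}\Big)\right) \tag{1.4}$$
calls. Theorem 3.2 covers a general modulus.
2. With an arbitrary oracle that can be called near $S$, a variant still has only stationary accumulation points. Its cost is larger by $n$ times logarithmic factors (Theorem 4.2), and at least linear growth in $n$ is unavoidable (Proposition 4.3).
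3. For small $\epsilon/G$ and $\delta G\le\Delta\le\delta G^3/\epsilon^2$, in high dimension, every deterministic method needs $\Omega(G^2\Delta/(\delta\epsilon^3))$ calls (Theorem 5.2). This holds already for nonnegative weights, and also for the weights $1,-1$.
4. With the other parameters fixed, a deterministic method that sees only $h$ and $\partial h$ needs a number of calls linear in $\Lambda$ in high dimension (Proposition 5.3). Since (1.4) is logarithmic in $\Lambda$, this confirms Kiwiel's suggestion for signed weights.

The closest earlier result is due to Kong and Lewis [KoL24]. For $h=f_1-f_2$ on $\mathbb R^n$, their deterministic method needs $O(G^2(1+\Lambda/\epsilon)\Delta/(\delta\epsilon^3))$ calls to a directional subgradient oracle for $h$. (They measure nonconvexity along segments, by a modulus that can be smaller than $\Lambda$.) In terms of $\Lambda$, we lower the exponent of $1/\epsilon$ from 4 to the optimal value 3, and we allow constraints and variable weights. The better exponent holds even when only $h$ and an arbitrary Clarke subgradient are available (Corollary 3.4).

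For general Lipschitz functions, the order $\delta^{-1}\epsilon^{-3}$ is attained by randomized methods [ZLJ20, DDL22, CMO23], and a tight lower bound was recently proved in [Kor26]. Deterministic methods admit no dimension-free bound on that class [JKL23, TiS24] and can need exponentially many calls [DiY26]. Convergence without a rate is classical for semismooth functions with a consistent oracle [Mif77, Kiw85]. The double bundle method [JBK18] reaches Clarke stationary points of $f_1-f_2$ when the subdifferentials are polytopes. The recent complexity bounds for nonconvex bundle methods in [LMZ23, LiZ25] use other stationarity measures and require weak convexity, which negative weights destroy.

Our search path is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [CMO23], who sample a random point on each segment of the path. Ji and Yuan [JiY26] removed this sampling for weakly convex functions. Bisection was used for weakly convex or smooth functions in [DDL22, JKL23]. We add two devices that control the concave part of $h$: a summation by parts along the path, and a bisection on $h$ corrected by $q$.

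The method is stated in §2 and analyzed in §3. Arbitrary subgradients are treated in §4, and lower bounds in §5.

We write $B(x,r)$ for the closed Euclidean ball and $P_D$ for the projection onto $D$. The mappings $\partial h$ and $Dh$ are locally bounded and upper semicontinuous, with nonempty compact convex values. The letters $c$ and $C$ denote positive absolute constants. Arithmetic is exact, and only oracle calls are counted.

## 2 The method

For a convex set $X$ on which the oracle is defined, let $G\ge\sup_X|g|$, $\Lambda\ge\sup_X|q|$ and

$$\omega(t)=\sum_i\sup\big\{|p_i(a)-p_i(b)|\,|g_{f_i}(b)|+|f_i(b)|\,|\nabla p_i(b')-\nabla p_i(b)|\big\}. \tag{2.1}$$

The suprema are over $a,b,b'\in X$ with $|a-b|\le t$ and $|b'-b|\le t$. If $X$ is bounded, then $G$ and $\Lambda$ can be taken finite, and $\omega(t)\to0$ as $t\downarrow0$. If in addition the $\nabla p_i$ are Lipschitz on $X$, then $\omega(t)\le\rho t$ for some $\rho$. Constant weights give $\omega=0$.

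The method rests on the following substitute for the subgradient inequality.

**Lemma 2.1.** *For $a,b\in X$,*

$$h(b)-h(a)\le\langle g(b)+q(b)-q(a),b-a\rangle+|b-a|\,\omega(|b-a|). \tag{2.2}$$

**Proof.** Fix $i$, omit the index, and let $s=b-a$. We have

$$p(b)f(b)-p(a)f(a)=p(a)[f(b)-f(a)]+f(b)\langle\nabla p(b'),s\rangle$$

for some $b'\in[a,b]$. By convexity, $\langle g_f(a),s\rangle\le f(b)-f(a)\le\langle g_f(b),s\rangle$. Hence

$$\begin{aligned}p(a)[f(b)-f(a)]&\le\langle p^+(a)g_f(b)-p^-(a)g_f(a),s\rangle\\&\le\langle p(b)g_f(b)+p^-(b)g_f(b)-p^-(a)g_f(a),s\rangle+|p(a)-p(b)|\,|g_f(b)|\,|s|.\end{aligned}$$

Replace $\nabla p(b')$ by $\nabla p(b)$, bound the difference, and sum over $i$. □

Given a center $x\in S$ and a radius $\delta$, let $D=\{d:x+d\in S,\ |d|\le\delta\}$. The next procedure follows a path of $K$ short steps with slowly changing directions, and collects one subgradient on each step. Its other parameters are an integer $\nu\ge0$ and a number $\tau>0$.

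**Procedure 2.2** (*path search*). Set $y^0=x$ and $d^1=0$. For $j=1,\dots,K$ do the following.

(i) Set $y^j=y^{j-1}+d^j/K$ and $\psi(y)=h(y)-2^{-\nu}\langle q(y),d^j/K\rangle$.

(ii) Start with $[a,b]=[y^{j-1},y^j]$. Repeat $\nu$ times: replace $[a,b]$ by a half on which the increment $\psi(b)-\psi(a)$ is largest.

(iii) Set $g^j=g(b)$, $G_j=\max_{l\le j}|g^l|$ and $d^{j+1}=P_D(d^j-\tau\delta g^j/G_j)$, where $0/0=0$.

Return $y^K$, $G_K$, the aggregate subgradient $\tilde g=\frac1K\sum_jg^j$, and $\sigma=\max_{d\in D}\langle\tilde g,-d\rangle/\delta$.

Since $D$ is convex and contains $0$, the whole path lies in $x+D=S\cap B(x,\delta)$. The procedure makes at most $K(\nu+1)+1$ calls. For a consistent oracle $\tilde g\in\partial^\delta h(x)$, so $\sigma\le\epsilon$ certifies that $x$ is $(\delta,\epsilon)$-stationary.

**Algorithm 2.3.**

**Step 0** (*Initiation*). Choose $x^1\in S$, $\delta>0$ and $\epsilon>0$. Set $K=1$, $\nu=0$ and $k=1$.

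**Step 1** (*Path search*). Run Procedure 2.2 with $x=x^k$ and $\tau=K^{-1/2}$.

**Step 2** (*End of a phase*). If $\sigma\le\epsilon$, halve $\delta$ and $\epsilon$, set $K=1$, $\nu=0$ and $x^{k+1}=x^k$, and go to Step 5.

**Step 3** (*Descent step*). If $h(y^K)\le h(x^k)-\delta\sigma/2$, set $x^{k+1}=y^K$ and go to Step 5.

**Step 4** (*Null step*). Set $x^{k+1}=x^k$. If $K<(10G_K/\epsilon)^2$, replace $(K,\nu)$ by $(4K,0)$. Otherwise replace $\nu$ by $2\nu+1$.

**Step 5.** Increase $k$ by 1 and return to Step 1.

A *phase* consists of the iterations with the same $\delta$ and $\epsilon$. If one fixed accuracy is wanted, the method may stop at the end of the first phase. It does not use $G$, $\Lambda$, $\omega$ or $\Delta$.

## 3 Convergence

We first compare the actual descent with the predicted descent $\delta\sigma$.

**Lemma 3.1.** *If $X\supset x+D$, then Procedure 2.2 gives $h(y^K)\le h(x)-\delta\sigma+\delta e$, where*

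$$e=G_K\Big(\frac2{\tau K}+\frac\tau2\Big)+2^{1-\nu}\Lambda\tau+\omega(2^{-\nu}\delta/K). \tag{3.1}$$

**Proof.** Let $\eta=\omega(2^{-\nu}\delta/K)$ and $q^j=q(y^j)$. Each bisection keeps at least half of the increment of $\psi$, and the final segment has $b-a=2^{-\nu}d^j/K$. So (2.2) gives

$$\begin{aligned}\psi(y^j)-\psi(y^{j-1})&\le2^\nu[\psi(b)-\psi(a)]\\&=2^\nu[h(b)-h(a)-\langle q(b)-q(a),b-a\rangle]\le\frac{\langle g^j,d^j\rangle+\delta\eta}K .\end{aligned}$$

Inserting the definition of $\psi$ and summing over $j$, we get

$$h(y^K)-h(x)\le\frac1K\sum_j\langle g^j,d^j\rangle+\frac{2^{-\nu}}K\sum_j\langle q^j-q^{j-1},d^j\rangle+\delta\eta. \tag{3.2}$$

Since $d^1=0$ and $|d^{j+1}-d^j|\le\tau\delta$, summation by parts yields

$$\sum_{j=1}^K\langle q^j-q^{j-1},d^j\rangle=\langle q^K,d^K\rangle-\sum_{j=1}^{K-1}\langle q^j,d^{j+1}-d^j\rangle\le2\Lambda K\tau\delta. \tag{3.3}$$

The first sum in (3.2) is bounded by the usual argument for online gradient descent [Zin03]. Let $u_j=G_j/(\tau\delta)$ and $d\in D$. As $P_D$ is nonexpansive,

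$$\langle g^j,d^j-d\rangle\le\frac{u_j}2\big(|d^j-d|^2-|d^{j+1}-d|^2\big)+\frac{\tau\delta G_j}2 ;$$

this is trivial if $G_j=0$. The $u_j$ are nondecreasing and $|d^j-d|\le2\delta$, so

$$\sum_j\langle g^j,d^j\rangle\le K\langle\tilde g,d\rangle+\delta G_K(2/\tau+K\tau/2).$$

Choose $d$ with $\langle\tilde g,d\rangle=-\delta\sigma$, and combine this with (3.2) and (3.3). □

Every phase is the first phase of a run from its own starting point, so it suffices to estimate the first one.

**Theorem 3.2.** *Let $X\subset S$ be convex and contain all points of $S$ within distance $\delta$ of $\{x\in S:h(x)\le h(x^1)\}$. Suppose that $G$, $\Lambda$ and $\Delta\ge h(x^1)-\inf_Sh$ are finite, that $\omega(t)\to0$ as $t\downarrow0$, and that $\epsilon\le G$. Let $\nu_*$ be the least integer $\nu\ge0$ with*

$$2^\nu G\ge2\Lambda,\qquad\omega\big(2^{-\nu}\delta\epsilon^2/(100G^2)\big)\le\epsilon/8 .$$

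*Then the first phase of Algorithm 2.3 ends after at most*

$$C\Big(1+\frac\Delta{\delta\epsilon}\Big)\frac{G^2}{\epsilon^2}(1+\nu_*) \tag{3.4}$$

*calls. If the oracle is consistent, it ends at a $(\delta,\epsilon)$-stationary point. If $\omega(t)\le\rho t$, then (3.4) is of order (1.4).*

**Proof.** Let $K_*$ be the least power of 4 with $K_*\ge(10G/\epsilon)^2$. Then $K_*\le400G^2/\epsilon^2$, and at every iteration $K=4^{-l}K_*$ for some integer $l\ge0$.

Suppose that $K\ge(10G_K/\epsilon)^2$ and $\nu\ge\nu_*+2l$. With $\tau=K^{-1/2}$, the three terms of (3.1) are at most $\epsilon/4$, $\epsilon/10$ and $\epsilon/8$. Thus $e\le\epsilon/2$, and by Lemma 3.1 either $\sigma\le\epsilon$ or the test of Step 3 holds.

It follows that Step 4 increases $\nu$ only when $\nu<\nu_*+2l$. Hence $\nu+1\le2(\nu_*+2l+1)$ at all times, and an iteration makes at most

$$2K(\nu+1)\le4\cdot4^{-l}(2l+1)K_*(1+\nu_*)\le4K_*(1+\nu_*)$$

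calls.

Each descent step lowers $h$ by at least $\delta\epsilon/2$, so there are at most $2\Delta/(\delta\epsilon)$ of them. For a fixed $l$, the value of $\nu+1$ doubles from one null step to the next. All null steps together therefore cost at most $8K_*(1+\nu_*)\sum_l4^{-l}(2l+1)$ calls. Adding the final iteration gives (3.4). The other assertions follow from the definitions of $\sigma$ and $\nu_*$. □

We can now extend Kiwiel's theorem. No boundedness assumption is needed.

**Theorem 3.3.** *Every accumulation point $\bar x$ of the sequence $\{x^k\}$ generated by Algorithm 2.3 satisfies $0\in Dh(\bar x)+N_S(\bar x)$. If the oracle is consistent, then $\bar x$ is stationary for $h$ on $S$.*

**Proof.** By monotonicity, $h(x^k)\downarrow h(\bar x)$.

Suppose that some phase is infinite. It has finitely many descent steps, so eventually $x^k=x$ and all steps are null. Take $X=S\cap B(x,\delta)$. Since $G$ is finite, $K$ eventually stays constant, with $K\ge(10G_K/\epsilon)^2$, while $\nu\to\infty$. Then $e\le\epsilon/2$ eventually, and Lemma 3.1 excludes a null step. This contradiction shows that there are infinitely many phases. Thus the parameters $\delta_k$ and $\epsilon_k$ of iteration $k$ tend to zero.

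Let $\Gamma=\partial h$ if the oracle is consistent, and $\Gamma=Dh$ otherwise. Suppose that $0\notin\Gamma(\bar x)+N_S(\bar x)$. We claim that there are $r,\bar\sigma>0$ such that $\sigma_k\ge\bar\sigma$ for all large $k$ with $x^k\in B(\bar x,2r)$.

If not, then $x^k\to\bar x$ and $\sigma_k\to0$ along a subsequence. By the properties of $\Gamma$, we may assume that $\tilde g^k\to\bar g\in\Gamma(\bar x)$ along it. The definition of $\sigma_k$ and the convexity of $S$ give

$$\langle\tilde g^k,x^k-y\rangle\le\sigma_k\max\{\delta_k,|y-x^k|\}\quad\text{for all }y\in S.$$

In the limit $-\bar g\in N_S(\bar x)$, a contradiction. This proves the claim.

For large $k$ we have $\epsilon_k<\bar\sigma$, so no phase ends in $B(\bar x,2r)$. The iterates therefore pass infinitely often from $B(\bar x,r)$ to the complement of $B(\bar x,2r)$. A late descent step that starts in $B(\bar x,2r)$ lowers $h$ by at least $\delta_k\bar\sigma/2\ge\bar\sigma|x^{k+1}-x^k|/2$. So each late passage lowers $h$ by at least $\bar\sigma r/2$, which contradicts the convergence of $h(x^k)$. □

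With $\nu=0$ the procedure never evaluates $q$. This gives a result in the black-box setting.

**Corollary 3.4.** *Suppose that the oracle returns only $h(y)$ and some $g(y)\in\partial h(y)$. Use (1.2) to write $g(y)$ in the form (1.3), and make the assumptions of Theorem 3.2. Fix $\nu=0$, $\tau=\epsilon/(8(G+\Lambda))$ and an integer $K\ge128G(G+\Lambda)/\epsilon^2$ with $\omega(\delta/K)\le\epsilon/8$. With these parameters, Algorithm 2.3 finds a $(\delta,\epsilon)$-stationary point within $(1+2\Delta/(\delta\epsilon))(K+1)$ calls.*

**Proof.** In (3.1) we have $e\le\epsilon/2$, so no null step occurs. □

For $h=f_1-f_2$ and $\Delta\ge\delta\epsilon$, the least admissible $K$ gives $O(G(G+\Lambda)\Delta/(\delta\epsilon^3))$ calls.

**Remark 3.5.** Let $h(x)=\Phi(x,f_1(x),\dots,f_m(x))$ with $\Phi$ continuously differentiable. In (1.2) and (1.3), take $p_i$ to be the partial derivative of $\Phi$ with respect to $f_i$, and replace $\sum_if_i\nabla p_i$ by $\nabla_x\Phi$. The chain rule gives (1.2). On a bounded $X$,

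$$h(b)-h(a)=\langle\nabla_x\Phi(b,f(b)),b-a\rangle+\sum_ip_i(a)[f_i(b)-f_i(a)]+o(|b-a|)$$

uniformly, so (2.2) holds with some $\omega(t)\to0$. The proofs of Theorems 3.2 and 3.3 then apply with this $\omega$. In particular, the weights in (1.1) may be nonsmooth, provided they are given as differences of convex functions.

## 4 The method for arbitrary subgradients

We now drop consistency, and assume that the oracle can be called within distance $\delta$ of $S$. The idea is to move each query to a nearby point where all the $f_i$ are certifiably almost differentiable.

**Lemma 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with Lipschitz constant $L$ on $B(y,r)$, and let $\theta>0$. Without knowing $L$, one can find $z\in B(y,r)$ with $\operatorname{diam}\partial f(z)\le\theta$ by $O(n\log(2+nL/\theta))$ evaluations of $f$ and of an arbitrary subgradient $g_f$ in $B(y,r)$.*

**Proof.** Let $e_1,\dots,e_n$ be the coordinate vectors, and compute $\mu=\max_{l,\pm}f(y\pm re_l)-f(y)$. By convexity, $|f-f(y)|\le\mu$ on the convex hull of the points $y\pm re_l$, which contains $B(y,r/\sqrt n)$. So all subgradients on $B_0=B(y,r/(2\sqrt n))$ have norm at most $L'=4\sqrt n\,\mu/r\le4\sqrt nL$. If $L'=0$, take $z=y$. Otherwise let $\theta'=\theta/(3\sqrt n)$, and construct balls $B_0\supset B_1\supset\dots\supset B_n$ as follows.

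On the diameter of $B_{l-1}$ parallel to $e_l$, the slope $\langle g_f,e_l\rangle$ is nondecreasing and increases by at most $2L'$. Bisect this segment, always keeping a half with the smaller increase, until the increase is at most $\theta'$. This takes $O(\log(2+nL/\theta))$ calls. Let $\bar z\pm se_l$ be the final endpoints, and let $g_\pm$ be the subgradients returned there. Put

$$B_l=B\big(\bar z,\ s\min\{1,\theta'/(2L')\}\big)\subset B_{l-1}.$$

For $z\in B_l$ and $\xi\in\partial f(z)$, monotonicity of $\partial f$ gives $\langle g_\pm-\xi,\bar z\pm se_l-z\rangle\ge0$. Hence

$$\langle g_-,e_l\rangle-\theta'\le\langle\xi,e_l\rangle\le\langle g_+,e_l\rangle+\theta' .$$

At the center $z$ of $B_n$, each coordinate of $\partial f(z)$ thus ranges over an interval of length at most $3\theta'$. So $\operatorname{diam}\partial f(z)\le\theta$. □

The *modified algorithm* has one more parameter $\theta>0$, which is halved together with $\epsilon$. For each point $y$ used in Procedure 2.2, it applies Lemma 4.1 once, with $f=\sum_if_i$ and $r=4^{-\nu}\delta/(2K)$, to obtain a point $z(y)$. It then uses $h(y)$, $g(z(y))$ and $q(z(y))$ in place of $h(y)$, $g(y)$ and $q(y)$.

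Since $\partial f=\sum_i\partial f_i$, each $\partial f_i(z)$ has diameter at most $\theta$ at $z=z(y)$. By (1.2),

$$\operatorname{dist}(g(z),\partial h(z))\le\operatorname{diam}Dh(z)\le\theta\sum_i|p_i(z)|. \tag{4.1}$$

**Theorem 4.2.** *Consider the modified algorithm with an arbitrary oracle.*

(i) *Every accumulation point of $\{x^k\}$ is stationary for $h$ on $S$.*

(ii) *Let $X$ be convex and contain all points within distance $2\delta$ of $\{x\in S:h(x)\le h(x^1)\}$. On $X$, let $G\ge\epsilon$ bound the elements of $Dh$, let $\Lambda$ bound $|q|$, let $P$ bound $\sum_i|p_i|$, and let $L$ be a Lipschitz constant of $\sum_if_i$. Suppose that $\Delta$ is finite and that $\omega(t)\to0$ as $t\downarrow0$. Let $\nu_*$ be the least integer $\nu\ge0$ with*

$$2^\nu\epsilon\ge32(G+\Lambda),\qquad\omega\big(2^{1-\nu}\delta\epsilon^2/(100G^2)\big)\le\epsilon/32 .$$

*Then the first phase ends at a $(2\delta,\epsilon+\theta P)$-stationary point. The number of calls is at most (3.4) multiplied by $Cn\log(2+nL/\theta)$.*

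**Proof.** Let $\lambda=2^{-\nu}\delta/K$, so that $2r=2^{-\nu}\lambda\le\lambda$. For a final segment $[a,b]$ of the bisection, apply (2.2) to $z(a)$ and $z(b)$. Since $h$ is $G$-Lipschitz on $X$,

$$h(b)-h(a)\le\langle g(z(b))+q(z(b))-q(z(a)),b-a\rangle+4r(G+\Lambda)+2\lambda\,\omega(2\lambda).$$

So Lemma 3.1 holds with the last term of (3.1) replaced by $2^{1-\nu}(G+\Lambda)+2\omega(2\lambda)$.

With the present $\nu_*$, the conditions $K=4^{-l}K_*\ge(10G_K/\epsilon)^2$ and $\nu\ge\nu_*+2l$ give $e\le\epsilon/4+3\epsilon/16<\epsilon/2$. The count in Theorem 3.2 is therefore unchanged, except that each point costs one application of Lemma 4.1.

By (4.1), $\tilde g$ lies within $\theta P$ of $\partial^{2\delta}h(x)$. Also, by convexity of $S$, the inequality $\sigma\le\epsilon$ implies $\langle\tilde g,x-y\rangle\le2\delta\epsilon$ on $S\cap B(x,2\delta)$. This proves (ii).

For (i), repeat the proof of Theorem 3.3 with $\Gamma=\partial h$, using $X=B(x,2\delta)$ in its first part. The new term of $e$ tends to zero as $\nu\to\infty$. The limit $\bar g$ belongs to $\partial h(\bar x)$ by (4.1), because $\theta_k\to0$. □

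The dependence on $n$ cannot be removed.

**Proposition 4.3.** *For every deterministic method that makes at most $n-2$ calls, there are $h=f_1-f_2$ on $\mathbb R^n$ and an oracle such that the output is not $(1,\epsilon)$-stationary for any $\epsilon<1$. Here $f_1$ and $f_2$ are convex and 2-Lipschitz, and $h(0)-\inf h=2$.*

**Proof.** Answer every call with zero values and zero subgradients. Choose a unit vector $v$ orthogonal to the queries and to the output. Put

$$h(y)=\max\{\langle v,y\rangle,-2\},\qquad f_2(y)=|\langle v,y\rangle|,\qquad f_1=h+f_2.$$

All the answers are valid, and $\partial^1h=\{v\}$ at the output. □

## 5 Lower bounds

In this section $S=\mathbb R^n$. We use a function that reveals one coordinate per call, as in [CDHS20]. Grouping the coordinates in blocks is an idea of [LiP26, Kor26]. Our function must in addition split into convex parts with controlled constants, and the separate oracles of these parts must reveal nothing more.

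Fix an integer $N\ge1$, and put $\alpha=1/(24N)$ and $J=\alpha^{-2}$. Write $w=(\beta,y,z)\in\mathbb R^N\times\mathbb R^{N\times J}\times\mathbb R$. Order the coordinates as

$$y_{11},\dots,y_{1J},\beta_1,\quad\dots,\quad y_{N1},\dots,y_{NJ},\beta_N,\quad z.$$

The group $y_{l1},\dots,y_{lJ},\beta_l$ is *block $l$*. Define

$$T_l=|(\beta_l^+,\dots,\beta_N^+)|,\qquad Y_l=\max\big(\{0\}\cup\{-y_{l'j}:l'>l\}\big),\qquad v=(\beta,-y^-,0),$$

$$\gamma(T)=\alpha T^2+\big((T^2-9)^+\big)^2,\qquad\kappa(z)=\int_0^z\min\{t^+,1\}\,dt .$$

The *pieces* are

$$H_l=-\frac{l-1}N-\gamma(T_l)+\max\{-y_{l1},\dots,-y_{lJ},\ -\alpha\beta_l+Y_l\},\qquad l\le N,$$

$$H_{N+1}=-1-z,\qquad Q=22(|v|-10).$$

Finally, let

$$H=\max\{H_1,\dots,H_{N+1},Q\}-\kappa(z).$$

Note that $H(0)=0$. The map $w\mapsto v$ is nonexpansive, and $|v|$ is convex in $w$, with gradient $v/|v|$ where $v\ne0$.

**Lemma 5.1.** (i) *$H$ has an absolute Lipschitz constant $L_0\ge3$. For an absolute constant $C_0$, the function $H+\phi$ is convex, where $\phi=\kappa(z)+C_0(1+|\beta|^2)^{1/2}$.*

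(ii) *If the coordinates $t,t+1,\dots$ of $w$ vanish, then $H$ has a subgradient at $w$ whose coordinates $t+1,t+2,\dots$ vanish.*

(iii) *For every $w$ there is $d$ with $|d|\le14$ for which one of the following holds.*

- *(Fast case.) $\langle\xi,d\rangle\le-1$ for all $\xi\in\partial H(w')$ and $w'\in B(w,1)$.*
- *(Slow case.) $\langle\xi,d\rangle\le-\alpha$ for all such $\xi$, and $|H|\le70$ on $B(w,1)$.*

**Proof.** (i) For $l\le N$ we have $H_l\le2|v|$. So these pieces lie strictly below $Q$ when $|v|>11$, and in particular when $|\beta|>11$.

On $\{|\beta|<12\}$, the gradient of $\gamma(T_l)$ is bounded and Lipschitz with absolute constants. On the same set, the Hessian of $(1+|\beta|^2)^{1/2}$ is at least $cI$. The remaining terms of the pieces are convex, with absolute Lipschitz constants. This gives the Lipschitz bound. It also shows that $H+\phi$ is locally convex everywhere for large $C_0$, and hence convex.

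The same facts show that $\partial H$ is obtained by subtracting $\nabla\kappa$ from the convex hull of the subgradients of the active pieces.

(ii) There is nothing to prove if coordinate $t$ is $z$. So let it lie in block $l$. Then $\kappa'(z)=0$, and $H_l\ge-(l-1)/N>H_{l'}$ for all $l'>l$.

The function $Q$ has a subgradient supported on the nonzero coordinates of $w$, and the same holds for the gradient of each $\gamma(T_{l'})$. For $l'<l$, the maximum $Y_{l'}$ is attained by the constant $0$ or by a nonzero coordinate. In the maximum that defines $H_l$, every term that involves a coordinate after $t$ equals zero, and so does the term $-y_{lj}$ or $-\alpha\beta_l$ that belongs to coordinate $t$. Thus any active piece has a subgradient of the required form.

(iii) Primes denote values at $w'\in B(w,1)$, and $e_z$ is the unit vector of the coordinate $z$. Three cases are fast.

- If $z\ge2$, take $d=e_z$. Then $\kappa'(z')=1$, and all pieces are nonincreasing in $z$.
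- If $|v|>12$, take $d=e_z-v/|v|$. Only $H_{N+1}$ and $Q$ can be active. Their slopes along $d$ are $-1$ and at most $-22(|v|-1)/(|v|+1)$.
- If $|v|\le12$ and $z\le-70$, take $d=e_z$. Only $H_{N+1}$ can be active.

It remains to consider $|v|\le12$ and $-70<z<2$. On $B(w,1)$ we then have $|H|\le70$ and $H_{N+1}>-4$.

Let $l_0$ be the least $l$ with $T_l\le2$, or $N+1$ if there is none. Let $l_1<l_0$ be the largest $l$ with $T_l>5$, or $0$ if there is none. Put $d=\hat d+\check d$, where the two vectors are as follows.

- The $\beta_l$-component of $\hat d$ is $-\beta_l$ for $l\le l_1$ and $|\beta_l|$ for $l>l_1$. Its $y$-component is $y^-$, and its $z$-component is $0$.
- The $z$-component of $\check d$ is $1$. If $l_0\le N$, its $\beta_{l_0}$-component is $1$ and its $y_{l_0j}$-components are $\alpha$. Its other components are $0$.

Since $J\alpha^2=1$, we have $|d|\le|v|+2\le14$. The term $-\kappa$ is nonincreasing along $d$, and $H_{N+1}$ has slope $-1$. We examine the other pieces at $w'$. Recall that $H_l$ with $l\le N$ can be active only if $|v'|\le11$.

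If $l\le l_1$, then $T_l'>4$. So $H_l'\le22-49<-4$, and $H_l$ is inactive.

If $l_0<l\le N$, then $T'_{l_0}\le3$ and $\beta_{l_0}'\le3$. Hence

$$H'_{l_0}\ge-\frac{l_0-1}N-12\alpha+Y'_{l_0}>-\frac{l_0}N+11\alpha+Y'_{l_0}\ge H_l',$$

and $H_l$ is again inactive.

Let $l_1<l\le\min\{l_0,N\}$. Then $H_l$ depends only on $y$ and $\beta_l,\dots,\beta_N$. It is nonincreasing in these coordinates, and $d$ is nonnegative in them. If $l=l_0$, every term of its inner maximum has slope at most $-\alpha$, because of $\check d$. If $l<l_0$, the term $-\alpha T_l^2$ has slope at most

$$-2\alpha\sum_{l'\ge l}(\beta'_{l'})^+\beta_{l'}^+\le-2\alpha T_l(T_l-1)\le-4\alpha .$$

Finally, if $Q$ is active, then $|v'|>9$ and so $|v|>8$. We have $\langle v,\hat d\rangle\le-|v|^2+50$ and $\langle v,\check d\rangle\le2$. Therefore

$$\langle v',d\rangle\le\langle v,d\rangle+|d|\le-|v|^2+|v|+54\le-2,$$

and the slope of $Q$ is at most $-44/13$. Thus the slow case holds. □

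**Theorem 5.2.** *Let $0<\epsilon\le cG$ and $\delta G\le\Delta\le\delta G^3/\epsilon^2$. For every deterministic method there are a dimension $n$, convex functions $f_1,f_2$ on $\mathbb R^n$ and an oracle with the following properties.*

(a) *$h=f_1-f_2$ is $G$-Lipschitz, and $h(0)-\inf h\le\Delta$.*

(b) *$f_2$ is nonnegative and differentiable, $|\nabla f_2|\le C(G\Delta/\delta)^{1/2}$, and $\nabla f_2$ is Lipschitz with constant $CG/\delta$.*

(c) *The method needs at least $cG^2\Delta/(\delta\epsilon^3)$ calls to output a $(\delta,\epsilon)$-stationary point.*

**Proof.** Let $1\le M\le J$. For $x=(w^1,\dots,w^M)$ define

$$\hat h(x)=\max\{H(w^1)-1,\dots,H(w^M)-M,\,-M-3\},\qquad\hat f_2(x)=\sum_k\phi(w^k),\qquad\hat f_1=\hat h+\hat f_2 .$$

By Lemma 5.1(i), $\hat f_1$ is convex and $\hat h$ is $L_0$-Lipschitz. Also $\hat h(0)-\inf\hat h\le3M$, $|\nabla\hat f_2|\le C\sqrt M$, and $\nabla\hat f_2$ is $C$-Lipschitz. Order the coordinates copy by copy. Their number $T$ is at least $MNJ$.

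*One coordinate per call.* Suppose that the coordinates $t,t+1,\dots$ of $x$ vanish, and that coordinate $t$ lies in copy $k$. Then $H(w^k)-k\ge-1-k$. This is at least the value of every later copy and of the constant term. So some copy $k'\le k$ is active.

By Lemma 5.1(ii), $\hat h$ has a subgradient supported on the first $t$ coordinates. The gradient of $\hat f_2$ is supported on the nonzero coordinates of $x$. We let the oracle return $\nabla\hat f_2(x)$ and the resulting subgradient of $\hat f_1$, always using the least possible $t$.

*No stationarity while the last coordinate is zero.* Let $z^M=0$. On $B(x,1)$ we have $H(w^M)\ge-5/2$, so the constant term of $\hat h$ is inactive. Apply Lemma 5.1(iii) to each copy to obtain directions $d^k$.

A slow copy $k$ that is active somewhere in $B(x,1)$ satisfies $|\hat h(x)+k|\le70+L_0$. So there are at most $C$ such copies. Form $d$ from $d^k$ for these copies, from $\alpha d^k$ for the fast copies, and from $0$ for the others. Then

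$$|d|\le14(C+\alpha^2M)^{1/2}\le14(C+1)^{1/2},$$

and $\langle\xi,d\rangle\le-\alpha$ for every $\xi\in\partial^1\hat h(x)$. Hence $\operatorname{dist}(0,\partial^1\hat h(x))\ge c_1\alpha$ for an absolute constant $c_1>0$.

*Scaling and rotation.* Let $n=2T$, and let $U$ be an $n\times T$ matrix with orthonormal columns $u_t$. Put

$$f_i(x)=(G\delta/L_0)\,\hat f_i(U^{\mathsf T}x/\delta),\qquad i=1,2.$$

Let $N$ be the largest integer with $c_1\alpha G/L_0>\epsilon$, and let $M=\min\{\lfloor\Delta/(\delta G)\rfloor,J\}$. The hypotheses give $N\ge cG/\epsilon$ and $M\ge c\Delta/(\delta G)$. So (a) and (b) hold, and $T\ge cG^2\Delta/(\delta\epsilon^3)$.

Suppose that the method queries $x^1,\dots,x^{T-1}$ and outputs $x^T$. When $x^t$ is announced, choose $u_t$ orthogonal to $x^1,\dots,x^t$ and to $u_1,\dots,u_{t-1}$. Then the coordinates $t,\dots,T$ of $U^{\mathsf T}x^t$ vanish. The answer at $x^t$ depends only on $u_1,\dots,u_t$, so the construction is well defined. The last coordinate of $U^{\mathsf T}x^T$ is zero, and hence $\operatorname{dist}(0,\partial^\delta h(x^T))>\epsilon$. □

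This instance fits (1.1) in two ways. Both give the same information, and both oracles are consistent.

- Take the weights $1,f_2$ and the convex functions $f_1,-1$. This is Kiwiel's setting, with $\Lambda=0$ and $\rho\le CG/\delta$. Then (1.4) matches the lower bound up to a constant factor in the whole stated range.
- Take the weights $1,-1$ and the convex functions $f_1,f_2$. Then $\omega=0$ and $\Lambda\le C(G\Delta/\delta)^{1/2}$, so (1.4) matches up to the factor $\log(2+\Delta/(\delta G))$. For $\Delta=\delta G$ we have $\Lambda\le CG$, and both (1.4) and Corollary 3.4 are optimal up to a constant factor.

Our last result shows what is gained by access to the separate terms of $h$. It adapts the resisting oracle of [JKL23, TiS24], keeping track of $\Lambda$.

**Proposition 5.3.** *Let $\delta,\epsilon>0$ and $T\ge1$. Consider a deterministic method that makes $T$ calls and sees only $h(y)$ and $\partial h(y)$. There are convex $f_1,f_2$ on $\mathbb R^{T+3}$ such that its output is not $(\delta,\epsilon)$-stationary for $h=f_1-f_2$. Here $h$ is $4\epsilon$-Lipschitz, $h(0)-\inf h\le6\delta\epsilon$, and $f_2$ is $CT\epsilon$-Lipschitz. On the same instance, with any consistent oracle, Algorithm 2.3 started at $0$ finds a $(\delta,\epsilon)$-stationary point in $O(\log(2+T))$ calls.*

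**Proof.** By scaling we may take $\delta=1$ and $\epsilon=1/3$. Answer every call with the value $0$ and the gradient $e_1$. Let $A$ consist of $0$, the queries and the output. Choose a unit vector $v$ orthogonal to $e_1$ and to $A$. Choose $r>0$ so that the balls $B(x,r)$, $x\in A$, are disjoint.

Put $\chi_x(y)=(r-|y-x|)^+/4$, and define

$$b_x(y)=\max\{-\chi_x(y),\min\{\langle e_1-v,y-x\rangle,\chi_x(y)\}\},\qquad h(y)=\max\Big\{\langle v,y\rangle+\sum_{x\in A}b_x(y),\,-2\Big\}.$$

Near each $x\in A$ we have $h(y)=\langle e_1,y-x\rangle$, so all the answers are valid.

Almost everywhere, the gradient of the first term in the last maximum is $e_1$ or lies in $B(v,1/4)$. Hence $h$ is $5/4$-Lipschitz, and the constant $-2$ is inactive within distance $1$ of $A$. The inner product of each such gradient with $(e_1+v)/\sqrt2$ is at least $(1-\sqrt2/4)/\sqrt2>1/3$. So the output is not $(1,1/3)$-stationary.

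Each $b_x$ is built from affine functions and $|y-x|$ by a fixed number of linear combinations, maxima and minima. It is therefore a difference of two $C$-Lipschitz convex functions. Summing over $A$, and using $\max\{f-f_2,-2\}=\max\{f,f_2-2\}-f_2$, we obtain the required splitting.

The last assertion is Theorem 3.2 with $G=4\epsilon$, $\Lambda\le CT\epsilon$ and $\omega=0$. □

**Remark 5.4.** Corollary 3.4 and Proposition 5.3 show that, with the other parameters fixed as in the proposition, the deterministic black-box complexity is exactly linear in $\Lambda$. We have not shown that the logarithm in (1.4) is necessary, or that (1.4) is optimal outside the range of Theorem 5.2. Nor have we shown that the factor $n$ in Theorem 4.2 must multiply the whole bound.
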